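\documentclass[10pt,onecolumn,conference]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newcommand{\K}{\mathsf{K}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\Sall}{\mathcal{S}}
\newcommand{\Sex}{\overline{\mathcal{S}}}
\newcommand{\pf}[1]{\par\medskip\noindent\emph{Proof of #1.}\ }
\newcommand{\epf}{\hspace*{\fill}\rule{1ex}{1ex}\par\medskip}

\title{Optimality of One-or-all Scheduling for Multi-access Communication
of Long Messages over Quasi-static Flat Fading Channels with Independent
Decoding}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how many messages a receiver should schedule at a time when it
decodes them independently and may schedule at most $\K$. Messages arrive
at random, use Gaussian random codes, and are received at finitely many
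power levels. For the stability region in the limit of large message
alphabets, we prove three results. (1) Whatever the received powers, the
entire region is achieved by time sharing between slots that carry
exactly one message and slots that carry exactly $\K$. Every schedule of
intermediate size is strictly dominated. (2) A single SNR threshold
decides when one of these two kinds of slot suffices. For suitable powers
every schedule of size $\K$ is needed, and finding a maximum-weight
schedule is NP-hard. (3) As $\K\to\infty$ the region tends to an explicit
simplex. For every $\K$, mixing different powers within a slot enlarges
the region by at most a constant factor. We determine the best constant
valid for all $\K$ and all powers. It tends to $1+1/e$ as the
random-coding parameter $\rho$ tends to zero.
\end{abstract}

\section{Introduction}
When messages are decoded independently, each additional transmission
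delivers information of its own and slows down all the others. Telatar
and Gallager~\cite{TG} expressed this trade-off as a processor-sharing
queue. Sesha Sayee and Mukherji~\cite{SM} (see also~\cite{Thesis}) added
quasi-static fading and a scheduler that admits at most $\K$ messages in a
slot. They showed that, for long messages, the stability region is
obtained by time sharing among all schedules of at most $\K$ messages.
The present work asks which of these schedules are ever useful. In
particular, does it ever pay to send more than one message but fewer than
$\K$? We show that for long messages it never does.

We begin with what is known. For equal received powers, the plots
in~\cite{SM} favour many simultaneous transmissions at low SNR and few at
high SNR. For unequal powers, \cite{SM} shows that the threshold of
non-idling policies becomes independent of the powers as $\K\to\infty$. It
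corresponds to $1$ nat/s/Hz. A similar insensitivity holds in a spatial
model with immediate access~\cite{AAB}.

The closest structural results concern a fixed set of users. Kumaran and
Qian~\cite{KQ} found that a CDMA uplink benefits from scheduling strong
users singly and weak users in groups. In a fully symmetric interference
network the sum rate is maximized by one link or by all
links~\cite{BEH}. Inaltekin and Hanly~\cite{IH} maximized the unweighted
sum rate at one receiver with unequal gains, in polynomial time. They point
out that the all-or-one property \emph{fails} in that setting, although
these two modes predominate in their simulations. They also show that
transmission by the best user alone is sum-rate optimal if its SNR is at
least $e-1$, and that for two users the golden ratio is enough. Time
sharing between on-off power vectors is studied in~\cite{CSHP}, in most
detail for two users. Sum-rate maximization with a general matrix of cross
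gains is NP-hard~\cite{LZ}.

The model of~\cite{SM} has a feature that a fixed set of users lacks. A
backlogged power class can supply another message with the same received
power. We use this to define a random move that either copies or drops one
message of a schedule. With the right probabilities, the move raises the
mean rate of \emph{every} scheduled class at once. These probabilities
depend only on the ratios of the received powers, and not on the noise
level or on $\rho$. Repeating the move ends at size $1$ or $\K$. The
one-or-all property thus holds for unequal powers and for the whole
region, not only for the sum rate. We then use it to find when single
transmissions suffice and when full slots suffice. Finally, we compare the
region with the one obtained by keeping the power classes apart.

Section~\ref{sec:model} fixes the model and notation.
Section~\ref{sec:oneall} proves the one-or-all theorem and gives a stable
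policy, with an explicit margin for finite alphabets.
Section~\ref{sec:which} examines which single and full schedules are
needed. Section~\ref{sec:simplex} bounds the region by simplices.

\section{Modeling and Preliminaries}\label{sec:model}
We use the model of~\cite{SM}. Slots have length $1/W$. A class-$(l,j)$
message, $1\le l\le L$, $1\le j\le J$, has received SNR $\Gamma_j>0$ and
service requirement $S_l=-\ln P_{e,l}+\rho\ln M_l$. Here $M_l$ is its
alphabet size, $P_{e,l}$ is its tolerable error probability, and
$0<\rho\le1$. The numbers $A_{lj}$ of arrivals are i.i.d.\ over slots,
independent over classes, and have finite second moments. We assume that a
slot has no arrivals with positive probability.

All powers are measured in units of the noise power. Put
\[
a=\frac1{1+\rho},\qquad \theta=1-\frac a2,\qquad f(z)=\ln(1+az),\qquad
g(\Gamma,I)=f\Bigl(\frac{\Gamma}{1+I}\Bigr).
\]
A message of SNR $\Gamma$ that meets total interference $I$ in a slot
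receives the service quantum $\rho\,g(\Gamma,I)$. It leaves once its quanta
add up to at least its requirement.

Quanta do not depend on $l$, so we record a schedule as a vector
$s\in\mathbb Z_+^J$ of message counts. Its size is $|s|=\sum_js_j$, its
total power is $Q(s)=\sum_js_j\Gamma_j$, and its rate vector $r(s)$ is
given by
\[
r_j(s)=s_j\,g\bigl(\Gamma_j,Q(s)-\Gamma_j\bigr),
\]
with $r_j(s)=0$ if $s_j=0$. Let $\Sall_\K=\{s:|s|\le\K\}$ and
$\Sex_n=\{s:|s|=n\}$. Schedules in $\Sex_1$ are called \emph{single} and
those in $\Sex_\K$ \emph{full}. For a set $\mathcal T$ of schedules,
$\R(\mathcal T)$ is the set of vectors in $\mathbb R_+^J$ that are
coordinatewise at most some convex combination of the $r(s)$,
$s\in\mathcal T$. We write $\R_\K=\R(\Sall_\K)$.

The state $\alpha$ lists the messages present, with their classes and
residual requirements. A stationary policy is \emph{stable} if the Markov
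chain on the states reachable from the empty state is positive recurrent
and has a finite stationary mean number of messages. Define the load
$\beta$ by
\[
\beta_j=\frac1\rho\sum_{l=1}^L S_l\,\E A_{lj}.
\]
The outer bound of~\cite[Sec.~V]{SM}, multiplied by $S_l/\rho$ and summed
over $l$, states that
\begin{equation}\label{eq:outer}
\text{if some stationary policy is stable, then }\beta\in\R_\K .
\end{equation}
When $\min_lM_l\to\infty$ with $\rho$ and the $P_{e,l}$ fixed, $\beta$
becomes the arrival rate in nats per slot and~\eqref{eq:outer} becomes
tight~\cite[Sec.~V]{SM}. Thus $\R_\K$ is the closure of the stability
region for long messages. Our statements about $\R_\K$ hold for every
$0<a\le1$. The value $a=1$ corresponds to $\rho\to0$.

We will often use the reciprocal of the rate. We have
\begin{equation}\label{eq:h}
\frac1{g(\Gamma,I)}=h\Bigl(\frac{1+I}{a\Gamma}\Bigr),\qquad
h(y)=\frac1{\ln(1+1/y)}=\int_0^1y^{1-t}(1+y)^t\,dt .
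\end{equation}
For $0<t<1$ the integrand is strictly increasing and strictly concave in
$y$, and hence so is $h$. Moreover,
\begin{equation}\label{eq:hb}
y<h(y)<y+\tfrac12,\qquad h'(y)\ge1 .
\end{equation}
The bounds on $h$ hold because the integrand lies between $y$ and $y+t$.
The bound on $h'$ follows from concavity and $h(y)>y$.

\section{Stability for One-or-all Scheduling Policies}\label{sec:oneall}
Consider a schedule $s$ of $n\ge2$ messages, with powers $p_1,\dots,p_n$
and total power $Q$. The \emph{copy-or-drop move} selects message $k$ with
probability $\nu_k/Z$, where
\[
\nu_k=\frac{Q^2-p_k^2}{p_k},\qquad Z=\sum_{k=1}^n\nu_k .
\]
With probability $(Q+p_k)/(2Q)$ it then adds a copy of message $k$, that
is, one more message of the same power class. Otherwise it drops message
$k$. Let $s'$ be the resulting schedule and $Q'$ its total power. Let
$N_m$ equal $2$ if message $m$ is copied, $0$ if it is dropped, and $1$
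otherwise. A fraction with numerator $N_m$ is read as zero when $N_m=0$.

We also define a policy $\omega^*$ of the maximum-weight type introduced
in~\cite{TE}. Let $\overline\phi=\rho f(\max_j\Gamma_j)$ be the largest
quantum. Padding the residual requirements as in~\cite[Sec.~III]{SM}, let
$Y_j(\alpha)$ be the sum of $x+\overline\phi$ over the messages of power
class $j$, where $x$ is the residual requirement of the message. Let
$\mathcal B(\alpha)$ be the set of power classes with at least $\K$
messages. If $\mathcal B(\alpha)$ is not empty, $\omega^*$ maximizes
$\sum_jY_j(\alpha)r_j(s)$ over the schedules $s\in\Sall_\K$ supported on
$\mathcal B(\alpha)$, and serves the oldest $s_j$ messages of each class.
Otherwise it serves the oldest message alone, if there is one. Ties are
broken by a fixed rule.

\begin{lemma}\label{lem:move}
For every message $m$ and every real $c<p_m$,
\[
\E\,\frac{N_m}{Q'-c}\ \ge\ \frac1{Q-c}.
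\]
\end{lemma}

\begin{lemma}\label{lem:rate}
If $|s|\ge2$ and $s_j>0$, then $\E\,r_j(s')>r_j(s)$.
\end{lemma}

\begin{theorem}[One or All]\label{th:main}
Let $\K\ge1$ and let $\Gamma_1,\dots,\Gamma_J>0$ be arbitrary.
\begin{itemize}
\item[(a)] For every schedule $s$ with $1<|s|<\K$ there is a random
schedule $s^*\in\Sex_1\cup\Sex_\K$ such that $\E\,r_j(s^*)>r_j(s)$
whenever $s_j>0$. Its law depends only on $s$, $\K$ and the ratios of the
powers. In particular,
\[
\R_\K=\R\bigl(\Sex_1\cup\Sex_\K\bigr).
\]
\item[(b)] For every nonzero $w\in\mathbb R_+^J$, every maximizer of
$w\cdot r(s)$ over $\Sall_\K$ is single or full.
\end{itemize}
\end{theorem}

\begin{theorem}\label{th:policy}
In every nonempty state, $\omega^*$ transmits exactly one or exactly $\K$
messages. It is stable if $(1+\delta)\beta\in\R_\K$ for some
$\delta>\overline\phi/\min_lS_l$. Hence, if some stationary policy is
stable at arrival rates $\E A$, then $\omega^*$ is stable at arrival rates
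$\E A/(1+\delta)$ for every such $\delta$.
\end{theorem}

\pf{Lemma~\ref{lem:move}}
Put $D=Q-c$. For $k\ne m$ we have $D-p_k>Q-p_m-p_k\ge0$, so all
denominators below are positive. Given that a message $k\ne m$ is
selected, the mean of $N_m/(Q'-c)-1/D$ is
\[
\frac1{2Q}\left(\frac{Q+p_k}{D+p_k}+\frac{Q-p_k}{D-p_k}\right)-\frac1D
=\frac{c}{QD}\cdot\frac{p_k^2}{D^2-p_k^2}.
\]
Given that $m$ is selected, the mean is
\[
\frac1Q\cdot\frac{Q+p_m}{D+p_m}-\frac1D=-\frac c{QD}\cdot\frac{p_m}{D+p_m}.
\]
Let $u(x)=(Q+x)/(D+x)=1+c/(D+x)$. Averaging with the weights $\nu_k/Z$ and
using $Q-p_m=\sum_{k\ne m}p_k$ gives
\begin{equation}\label{eq:id}
\E\,\frac{N_m}{Q'-c}-\frac1D
=\frac c{QDZ}\sum_{k\ne m}p_k\bigl[u(-p_k)u(p_k)-u(p_m)\bigr].
\end{equation}
Finally,
\[
u(-p_k)u(p_k)-u(p_m)
=c\left(\frac{u(-p_k)}{D+p_k}+\frac1{D-p_k}-\frac1{D+p_m}\right),
\]
and the quantity in parentheses is positive. The right side
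of~\eqref{eq:id} is therefore $c^2$ times a positive number.
\epf

The case $c=0$ explains the choice of probabilities. It says that the move
preserves, in the mean, each class's share of the received power.

\pf{Lemma~\ref{lem:rate}}
Fix a message $m$ and put $T(I)=1/g(p_m,I)$. By~\eqref{eq:h}, $T$ is
positive, strictly increasing and strictly concave on $[0,\infty)$. Its
tangent at $I=Q-p_m$ lies above it, so this tangent has positive slope and
a positive value at $I=0$. It can therefore be written as
$\tau(I+p_m-c)$ with $\tau>0$ and $c<p_m$.

After the move, message $m$ and its copy, where present, each meet
interference $Q'-p_m$. By Lemma~\ref{lem:move}, their mean total rate is
\[
\E\,\frac{N_m}{T(Q'-p_m)}\ >\ \E\,\frac{N_m}{\tau(Q'-c)}\ \ge\
\frac1{\tau(Q-c)}=\frac1{T(Q-p_m)}.
\]
The first inequality is strict because $Q'\ne Q$ and $T$ is strictly
concave. Sum over the messages $m$ of class $j$.
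\epf

\pf{Theorem~\ref{th:main}}
Starting from $s$, repeat the move until the size is $1$ or $\K$, and call
the result $s^*$. Each move adds a message with probability greater than
$1/2$, so the process stops almost surely. By Lemma~\ref{lem:rate}, each
$r_j$ is a bounded submartingale along the process. Hence
$\E\,r_j(s^*)\ge\E\,r_j(s')>r_j(s)$ if $s_j>0$. The probabilities of the
move do not involve $a$ and are unchanged when all powers are scaled. This
proves (a).

In (b) the maximum is positive, so a maximizer $s$ has $w_js_j>0$ for some
$j$. If $1<|s|<\K$, part (a) gives $\E[w\cdot r(s^*)]>w\cdot r(s)$, a
contradiction.
\epf

\pf{Theorem~\ref{th:policy}}
The first claim is Theorem~\ref{th:main}(b), applied to the classes in
$\mathcal B=\mathcal B(\alpha)$.

For stability, put
$\hat\beta_j=\rho^{-1}\sum_l(S_l+\overline\phi)\E A_{lj}$. Then
$\hat\beta\le t(1+\delta)\beta$ for some $t<1$. The set $\R_\K$ is convex,
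is closed under decreasing coordinates, and contains a strictly positive
vector. So $\hat\beta+(\eta,\dots,\eta)\in\R_\K$ for some $\eta>0$.

Serving a message of power class $j$ lowers $Y_j$ by at least the quantum
offered to it, even if the message leaves, and by at most
$2\overline\phi$. Let $V=\sum_jY_j^2$ and let $s$ be the schedule chosen in
state $\alpha$. Since the arrivals have finite second moments, the mean
one-slot change of $V$ is at most
\[
\text{const}+2\rho\sum_jY_j\bigl(\hat\beta_j-r_j(s)\bigr).
\]
Deleting the messages of classes outside $\mathcal B$ from a schedule does
not lower the rates of the others. Hence $s$ maximizes
$\sum_{j\in\mathcal B}Y_jr_j$ over all of $\Sall_\K$, and
\[
\sum_{j\in\mathcal B}Y_jr_j(s)\ge\sum_{j\in\mathcal B}Y_j(\hat\beta_j+\eta).
\]
For $j\notin\mathcal B$ we have $Y_j\le\K(\max_lS_l+\overline\phi)$. The
mean change of $V$ is thus at most
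$\text{const}-2\rho\eta\overline\phi\,n(\alpha)$, where $n(\alpha)$ is the
number of messages.

Residual requirements take finitely many values, so only finitely many
states have $n(\alpha)$ below a given bound. A run of slots without
arrivals empties the system, so the chain is irreducible. The
Foster--Lyapunov criterion~\cite[Ch.~14]{MT} now gives positive recurrence
and a finite stationary mean of $n(\alpha)$. The last claim follows
from~\eqref{eq:outer}.
\epf

The margin $\overline\phi/\min_lS_l$ accounts for the unused part of a
message's last quantum. It vanishes for long messages, and we make no
claim about loads within it.

Theorem~\ref{th:main} does not say that the best \emph{fixed} size is
extreme. Take $a=1$, $(\Gamma_1,\Gamma_2)=(1000,\frac12)$ and equal loads.
Single schedules support a total load of about $0.77$. Schedules of size
$n$ support at most $1+o(1)$ as $n\to\infty$. The schedules $(1,9)$ and
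$(0,10)$ of size $10$ support more than $1.49$. An intermediate size can
thus beat both extremes. It loses only to time sharing between them.

The proof of Theorem~\ref{th:main} uses one property of the channel: for
each class, the time needed to send a nat is a positive, increasing,
strictly concave function of the total interfering power. The theorem
therefore also holds when $\rho$ and the noise level depend on the class.
Concavity of the rate in the signal-to-interference-plus-noise ratio would
not be enough. For example, take $a=J=1$ and $\K=3$, and cap each message's
rate at $g(\Gamma,\Gamma)$. As $\Gamma\to\infty$, the total rates of one,
two and three messages tend to $\ln2$, $\ln4$ and $\ln(27/8)$, so pairs are
best.

\section{Stability Regions for Single and Full Schedules}\label{sec:which}
We now ask whether the list $\Sex_1\cup\Sex_\K$ can be shortened. Single
schedules alone amount to time division. Full schedules are those that a
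non-idling policy uses whenever at least $\K$ messages are present. Let
\[
R_n(\Gamma)=n\,g\bigl(\Gamma,(n-1)\Gamma\bigr)
\]
be the total rate of $n$ messages of equal SNR $\Gamma$. In this section
$\K\ge2$.

\begin{lemma}\label{lem:thr}
There is a unique $\Gamma_\K^*>0$ such that $R_1(\Gamma)-R_\K(\Gamma)$ has
the sign of $\Gamma-\Gamma^*_\K$. As $\K\to\infty$, $\Gamma_\K^*$ increases
to $\Gamma^*_\infty=(e^a-1)/a$.
\end{lemma}

\begin{lemma}\label{lem:share}
If $\Gamma\ge\Gamma^*_\K$ and $I\ge(\K-1)\Gamma^*_\K$, then
\[
\frac{g(\Gamma,I)}{f(\Gamma)}\le\frac{1+a\Gamma}{\K+a(\Gamma+I)}.
\]
\end{lemma}

\begin{theorem}\label{th:thr}
For arbitrary received powers,
\begin{itemize}
\item[(a)] $\R_\K=\R(\Sex_\K)$ if and only if
$\max_j\Gamma_j\le\Gamma_\K^*$, and
\item[(b)] $\R_\K=\R(\Sex_1)$ if and only if
$\min_j\Gamma_j\ge\Gamma_\K^*$.
\end{itemize}
\end{theorem}

\begin{theorem}\label{th:hard}
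Fix $a$.
\begin{itemize}
\item[(a)] For every $J$ and $\K$ there are SNRs for which each of the
$\binom{\K+J-1}{\K}$ full schedules is the unique maximizer of
$w\cdot r(s)$ over $\Sall_\K$ for some positive $w$. Omitting any one of
them then makes the region smaller.
\item[(b)] If $a$ is rational, it is NP-hard to find a maximizer of
$w\cdot r(s)$ over $\Sall_\K$, when $J$, $\K$ and rational $\Gamma_j,w_j$
form the input.
\end{itemize}
\end{theorem}

For $a=1$ the thresholds run from $\Gamma_2^*=(1+\sqrt5)/2$ to
$\Gamma^*_\infty=e-1$. These are the two constants found for the sum rate
in~\cite{IH}.

\pf{Lemma~\ref{lem:thr}}
With $y=1/(a\Gamma)$, equation~\eqref{eq:h} gives
\[
\frac{R_1(\Gamma)}{R_\K(\Gamma)}=\frac{h\bigl(y+(\K-1)/a\bigr)}{\K\,h(y)}.
\]
Since $\ln h$ is strictly concave, this ratio is strictly decreasing in
$y$. Its limits at $0$ and $\infty$ are $\infty$ and $1/\K$. This gives
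$\Gamma_\K^*$.

Theorem~\ref{th:main}(b), for one class and the limit $\K+1$, shows that
$R_\K<\max(R_1,R_{\K+1})$. At $\Gamma_\K^*$ this forces $R_{\K+1}>R_1$, so
$\Gamma^*_\K<\Gamma^*_{\K+1}$. Finally $R_\K(\Gamma)\to a$ for every
$\Gamma$, and $R_1(\Gamma)-a$ has the sign of $\Gamma-\Gamma_\infty^*$.
Hence $\Gamma_\K^*\to\Gamma_\infty^*$.
\epf

\pf{Lemma~\ref{lem:share}}
Put $H(\Gamma,I)=(1+a\Gamma)\bigl(f(\Gamma)/g(\Gamma,I)-1\bigr)$. The claim
is $H(\Gamma,I)-aI\ge\K-1$. Equality holds at $\Gamma=\Gamma_\K^*$,
$I=(\K-1)\Gamma_\K^*$, where $f/g=\K$. So it suffices to show that $H-aI$
is nondecreasing in both variables.

Write $x=a\Gamma$, $t=1/(1+I)$ and $v=x/(1+x)$. Then
\[
H=\frac{x}{\ln(1+tx)}\cdot\frac{-\ln\bigl(1-(1-t)v\bigr)}{v}.
\]
Both factors are positive and increase with $x$, by concavity of the
logarithm. Also, by~\eqref{eq:h} and~\eqref{eq:hb},
\[
\frac{\partial H}{\partial I}
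=\frac{(1+x)\ln(1+x)}{x}\;h'\Bigl(\frac{1+I}x\Bigr)\ge1\ge a .
\]
This proves the lemma.
\epf

\pf{Theorem~\ref{th:thr}}
Let $\mathbf e_j$ be the single schedule of class $j$. If all
$\Gamma_j\le\Gamma_\K^*$, then $r(\mathbf e_j)\le r(\K\mathbf e_j)$ for
all $j$, and Theorem~\ref{th:main}(a) gives $\R_\K=\R(\Sex_\K)$.

If all $\Gamma_j\ge\Gamma_\K^*$, Lemma~\ref{lem:share} applies to each
message of a full schedule $s$, and
\[
\sum_j\frac{r_j(s)}{f(\Gamma_j)}\le
\sum_j\frac{s_j(1+a\Gamma_j)}{\K+aQ(s)}=1 .
\]
Thus $r(s)\in\R(\Sex_1)$, and Theorem~\ref{th:main}(a) gives
$\R_\K=\R(\Sex_1)$.

For the converses, a schedule that maximizes $r_j$ contains no other
class. By Theorem~\ref{th:main}(b) it is $\mathbf e_j$ or
$\K\mathbf e_j$. The unique maximizer is therefore $\mathbf e_j$ if
$\Gamma_j>\Gamma_\K^*$, and $\K\mathbf e_j$ if $\Gamma_j<\Gamma_\K^*$. In
either case it cannot be omitted.
\epf

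\pf{Theorem~\ref{th:hard}}
We construct weights that select a prescribed total power. Let
$\gamma_1,\dots,\gamma_J$ be positive integers, and put
$q(s)=\sum_js_j\gamma_j$, $B=\K\max_j\gamma_j$ and
$\epsilon=1/(16\K B^3)$. Set $\Gamma_j=\epsilon\gamma_j$. For an integer
$q_0\in[0,B]$ define
\[
b_j=(\K-\theta)\gamma_j,\qquad
d_j=2\theta q_0\gamma_j-\Bigl(\K\theta+\frac{a^2}{12}\Bigr)\gamma_j^2,\qquad
w_j=\frac{1+\epsilon b_j+\epsilon^2d_j}{a\Gamma_j}.
\]
Here $0\le b_j\le B$, and $d_j$ is a difference of two numbers in
$[0,B^2]$. In particular $w_j>0$. We claim that, if some full schedule has
$q(s)=q_0$, then every maximizer of $w\cdot r$ is a full schedule with
$q(s)=q_0$.

Let $U$ be uniform on $[1-a,1]$, so that $U$ has mean $\theta$ and variance
$a^2/12$. Integration gives
$g(\Gamma,Q-\Gamma)=a\Gamma\,\E[1/(1+Q-U\Gamma)]$. Consider a class-$j$
message in a schedule $s\in\Sall_\K$ with $q(s)=q$. Put
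$X=q-U\gamma_j\in[0,B]$ and $\xi=d_j-X(b_j-X)$, so that $|\xi|\le2B^2$. The
contribution of this message to $w\cdot r(s)$ is the mean of
\begin{equation}\label{eq:exp}
\frac{1+\epsilon b_j+\epsilon^2d_j}{1+\epsilon X}
=1+\epsilon(b_j-X)+\epsilon^2\xi-\frac{\epsilon^3X\xi}{1+\epsilon X}.
\end{equation}
The last term is at most $2\epsilon^3B^3=\epsilon^2/(8\K)$ in absolute
value. The other terms satisfy
\[
\E(b_j-X)=\K\gamma_j-q,\qquad
\E\,\xi=2\theta q_0\gamma_j+q^2-(\K+\theta)q\gamma_j .
\]
Summing over the $\K$ messages of a full schedule cancels the first-order
terms and yields
\[
\Bigl|\,w\cdot r(s)-\K-\epsilon^2\theta\bigl(q_0^2-(q-q_0)^2\bigr)\Bigr|
\le\frac{\epsilon^2}8 .
\]
Since $\theta\ge1/2$ and $q$ is an integer, a full schedule with $q=q_0$
beats every full schedule with $q\ne q_0$, and its value is at least
$\K-1/8$. By the left side of~\eqref{eq:exp}, a schedule that is not full
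has value at most $(\K-1)(1+2\epsilon B)\le\K-7/8$. This proves the claim.

For (a), take $\gamma_j=(\K+1)^{j-1}$. Then $q(s)$ determines
$s\in\Sall_\K$, and the SNRs do not depend on $q_0$.

For (b), we reduce from the NP-complete subset sum problem~\cite{GJ}: given
positive integers $c_1,\dots,c_n$ and $t$, with $n\ge2$, decide whether
some subset of the $c_i$ has sum $t$. Let $\K=n$ and
$G=1+t+n\max_ic_i$. Take as the $\gamma_j$ the $2n$ numbers
$G(n+1)^{i-1}$ and $G(n+1)^{i-1}+c_i$, and let
$q_0=t+G\sum_{i=1}^n(n+1)^{i-1}$. If $q_0>B$, no full schedule has
$q(s)=q_0$.

Compare first the remainders of $q(s)$ and $q_0$ modulo $G$, and then the
base-$(n+1)$ digits of the quotients. This shows that a full schedule has
$q(s)=q_0$ exactly when it takes one message from each of the $n$ pairs of
classes and the chosen $c_i$ sum to $t$. By the claim, a maximizer of
$w\cdot r$ reveals whether such a schedule exists. All the numbers used
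have polynomial length.
\epf

\section{General Simplex Bounds to the Stability Region}\label{sec:simplex}
Although $\R_\K$ can have exponentially many vertices, it is always close
to a simplex. Define
\[
C_\K(\Gamma)=\max\{f(\Gamma),R_\K(\Gamma)\},\qquad
C_\infty(\Gamma)=\max\{f(\Gamma),a\},
\]
and, for $1\le\K\le\infty$,
\[
\Delta_\K=\Bigl\{\beta\in\mathbb R_+^J:\
\sum_j\frac{\beta_j}{C_\K(\Gamma_j)}\le1\Bigr\}.
\]
For finite $\K$, Theorem~\ref{th:main} shows that $\Delta_\K$ is exactly
the region of the schedules that contain only one power class.

\begin{theorem}\label{th:limit}
For every finite $\K$ and arbitrary received powers,
\[
\Delta_\K\subseteq\R_\K\subseteq\Delta_\infty\subseteq
\Bigl(1+\frac1{\K\min_j\Gamma_j}\Bigr)\Delta_\K .
\]
In particular, $\R_\K$ tends to $\Delta_\infty$ as $\K\to\infty$.
\end{theorem}

\begin{theorem}\label{th:mix}
For every finite $\K$ and arbitrary received powers,
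\[
\R_\K\subseteq\kappa\,\Delta_\K,\qquad
\kappa=1+\frac1{1+\Gamma_\infty^*}.
\]
No smaller constant is valid for all $\K$ and all powers, even with $J=2$.
For $a=1$ the constant is $1+1/e$.
\end{theorem}

\pf{Theorem~\ref{th:limit}}
The first inclusion follows by time sharing. By~\eqref{eq:h} and
$h'\ge1$,
\[
\frac1{g(\Gamma,I)}\ge\frac1{f(\Gamma)}+\frac I{a\Gamma}
\ge\frac{\Gamma+I}{\Gamma\,C_\infty(\Gamma)} .
\]
So $r_j(s)/C_\infty(\Gamma_j)\le s_j\Gamma_j/Q(s)$ for every nonempty
schedule. Summing over $j$ gives the second inclusion.

If $C_\infty(\Gamma)=f(\Gamma)$, then $C_\K(\Gamma)\ge C_\infty(\Gamma)$.
Otherwise $C_\infty(\Gamma)=a$, and $h(y)<y+1/2$ gives
\[
\frac1{C_\K(\Gamma)}\le\frac1{R_\K(\Gamma)}
<\frac1a+\frac{1-\theta\Gamma}{a\K\Gamma}.
\]
In both cases $C_\infty(\Gamma)/C_\K(\Gamma)\le1+1/(\K\Gamma)$, which gives
the third inclusion.
\epf

\pf{Theorem~\ref{th:mix}}
Write $x^+=\max(x,0)$. The two cases just considered also show that
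\begin{equation}\label{eq:CK}
\frac1{C_\K(\Gamma)}\le\frac1{C_\infty(\Gamma)}
+\frac{(1-\theta\Gamma)^+}{a\K\Gamma}.
\end{equation}
Take a schedule with powers $p_1,\dots,p_n$, $1\le n\le\K$, and total power
$Q$. Put $g_m=g(p_m,Q-p_m)$. Since $Q-p_m\ge a(p_1+\dots+p_{m-1})$,
\[
\sum_mg_m\le\sum_m\ln\frac{1+a(p_1+\dots+p_m)}{1+a(p_1+\dots+p_{m-1})}=f(Q).
\]
Together with $C_\infty\ge a$ and Theorem~\ref{th:limit}, this gives
$\sum_mg_m/C_\infty(p_m)\le\min\{1,f(Q)/a\}$.

Next, $g_m\le ap_m/(1+Q-p_m)$. The function $(1-\theta p)/(1+Q-p)$ is
monotone in $p\in[0,Q]$, so it is largest at an endpoint. Hence
\eqref{eq:CK} and $n\le\K$ yield
\[
\sum_m\frac{g_m}{C_\K(p_m)}\le
\min\Bigl\{1,\frac{f(Q)}a\Bigr\}
+\max\Bigl\{\frac1{1+Q},\,1-\theta Q\Bigr\}.
\]

We treat the two terms of the maximum in turn. The function
$\min\{1,f(Q)/a\}+1/(1+Q)$ has derivative
$(1+aQ)^{-1}-(1+Q)^{-2}\ge0$ for $Q<\Gamma_\infty^*$, and decreases for
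$Q>\Gamma^*_\infty$. Its maximum is $\kappa$. The function
$f(Q)/a+1-\theta Q$ is largest where $1+aQ=1/\theta$, and its value there
is
\[
\frac12-\frac1a\ln\Bigl(1-\frac a2\Bigr)\le\frac12+\ln2<1+\frac1e\le\kappa .
\]
The last step uses $\Gamma_\infty^*\le e-1$. This proves the inclusion.

For sharpness, take $\Gamma_1=\Gamma_\infty^*$ and $s=(1,\K-1)$, and let
$\Gamma_2\to0$. We have $C_\K(\Gamma_1)=a$ and
$C_\K(\Gamma_2)\sim a\K\Gamma_2$, so
\[
\frac{r_1(s)}{C_\K(\Gamma_1)}+\frac{r_2(s)}{C_\K(\Gamma_2)}
\longrightarrow1+\frac{\K-1}{\K}\cdot\frac1{1+\Gamma^*_\infty}.
\]
This tends to $\kappa$ as $\K\to\infty$.
\epf

The extreme case has a simple meaning. A message at the threshold SNR
shares its slot with many very weak messages. They cost it almost nothing,
and for $a=1$ they keep a fraction $1/e$ of the rate that they would have
without it.

\begin{corollary}[Capacity Interpretation]\label{cor:cap}
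Fix the SNRs and the error probabilities, and let a fraction $\pi_j$ of
the arriving nats belong to power class $j$. Let $\min_lM_l\to\infty$,
then $\K\to\infty$, and then $\rho\to0$. The supremum of the total arrival
rates at which some stationary policy is stable tends to
\[
W\left(\sum_{j=1}^J\frac{\pi_j}{\max\{1,\ln(1+\Gamma_j)\}}\right)^{-1}
\quad\text{nats per second.}
\]
\end{corollary}

Corollary~\ref{cor:cap} follows from~\eqref{eq:outer} and
Theorems~\ref{th:policy} and~\ref{th:limit}. In the same limit, non-idling
policies attain $W$ nats per second for all SNRs~\cite[Sec.~III]{SM}. They
are therefore optimal in this limit exactly when no traffic is received at
an SNR above $e-1$. The optimum is approached by sending the messages above
that SNR one at a time, and the others $\K$ at a time.

\end{document}
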